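\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\large\bf MINIMAX PROPERTIES OF NONNEGATIVE KERNEL ESTIMATORS\\[3pt] ON BOUNDED DOMAINS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Beta kernels remove boundary bias without negative weights, but the resulting density estimators are not minimax in $L^p$ loss for $p\ge4$. We determine how much of this defect is forced by nonnegativity. On every convex body of $\R^d$, there is a nonnegative kernel estimator which is minimax over the H\"older class of regularity $\beta$ if and only if $\beta\le2$ and $p(\beta-1)\le 2\beta+d$. Outside this range we find the best possible rate, and one explicit kernel achieves it for all $p$. For $\beta=2$, the critical value $p=d+4$ cannot be exceeded on any bounded domain, and it falls to $(d+1)(d+4)/(2d)$ on the worst Lipschitz domains. The same rates govern local averaging estimators in regression.
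\end{quotation}

\section{Introduction}

This paper studies the best accuracy that a kernel estimator can reach on a bounded domain when its kernel is required to be nonnegative.

The beta kernel estimator of Chen (1999) is the model of such procedures. Bertin and Klutchnikoff (2011) discovered that its good behaviour at the boundary has a cost: it is minimax for regularities $\beta\le2$ and small $p$, but it is not minimax in $L^p$ loss when $p\geq4$. Bertin, Genest, Klutchnikoff and Ouimet (2023) extended this to Dirichlet kernels on the simplex, and corrected the range of the positive result to $p<3$ together with part of $3\le p<4$. Ouimet (2026) reached similar conclusions for gamma kernels.

Each of these results concerns one family of kernels. The restriction $\beta\le 2$ is the classical saturation of positive operators, but the origin of the restriction on $p$ is less clear. It might disappear with a better kernel, or it might be a necessary consequence of nonnegativity. We settle this question by optimizing over all nonnegative kernels, in every dimension.

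The framework is the following. A \emph{domain} is a compact set $D\subset\R^d$ with Lebesgue measure $|D|>0$. After a dilation we assume that its diameter is at most $1$. We observe i.i.d.\ variables $X_1,\dots,X_n$ with density $f$ on $D$. For $\beta>0$, let $m$ be the largest integer strictly less than $\beta$. For a function $g$ which is $m$ times differentiable on the convex hull of $D$, put
\[
[g]_\beta=\max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{\beta-m}},
\qquad
\|g\|_{(\beta)}=[g]_\beta+\max_{|\alpha|\le m}\sup_x|\partial^\alpha g(x)|.
\]
For $L>0$, the class $\Sigma(\beta,L)$ consists of the functions $f$ with $[f]_\beta\le L$ whose restriction to $D$ is a probability density. For $1\le p<\infty$ the risk of an estimator $\tilde f_n$ is
\[
R_n(\tilde f_n,\beta,L)=\sup_{f\in\Sigma(\beta,L)}\left(\e_f\|\tilde f_n-f\|_p^p\right)^{1/p},
\]
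where $\|\cdot\|_p$ is the norm of $L^p(D)$. Its infimum over all estimators is denoted by $r_n(\beta,L)$. On a Lipschitz domain, and in particular on a convex body, $r_n(\beta,L)$ is of order
\[
\varphi_n(\beta)=n^{-\frac{\beta}{2\beta+d}}.
\]
The lower bound is the classical one, since $D$ contains a cube (Ibragimov and Hasminskii, 1981). The upper bound is given by the signed local polynomial kernels of Bertin, Klutchnikoff and Ouimet (2025), which on such a domain are uniformly $O(h^{-d})$ at bandwidth $h$.

Theorem~\ref{th:gen} expresses the best risk of a nonnegative kernel through a geometric function of the domain. Theorem~\ref{th:conv} deduces that, on every convex body, nonnegative kernels can be minimax exactly when $\beta\le2$ and $p(\beta-1)\le2\beta+d$. For twice differentiable densities on $[0,1]$, the failure of beta kernels can therefore be repaired for $4\le p\le5$, while for $p>5$ it is shared by every nonnegative kernel. Theorem~\ref{th:all} shows that, for $\beta=2$, no domain whatever allows $p>d+4$. Theorem~\ref{th:lip} gives the exact range of $p$ which is valid on all Lipschitz domains, and this range is smaller when $d\ge2$. Theorem~\ref{th:reg} transfers these rates to regression.

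Several of our tools come from earlier work. The pointwise optimization of weights goes back to Sacks and Ylvisaker (1978), and its duality with a modulus of continuity is developed by Donoho (1994). Our modulus is a one-sided version of his. It plays the role that the Christoffel function plays for signed kernels in the pointwise theory of Bertin and Klutchnikoff (2026). Nonnegative weights subject to a first moment condition were used by Hall, Wolff and Yao (1999). Our treatment of convex bodies is inspired by the cap coverings of B\'ar\'any and Larman (1988) and by the idea, used by Arya, Arya, da Fonseca and Mount (2019), of counting small caps through their large polar sets.

Our lower bounds concern the sign of the weights. They do not apply to nonlinear corrections, such as the positive part of a signed estimator or the method of Jones and Foster (1996). The regularity $\beta$ is assumed to be known.

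Section~2 defines the estimators and states the theorems. All the proofs are in Section~3.

\section{Main results}

We first define the class of estimators, and then the member of it which will be optimal. Integrals without indication are over $D$, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants which depend only on $D,\beta,L,p$ and may vary between occurrences. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$. All bounds are stated for $n$ large enough.

\begin{definition}
A nonnegative kernel is a Borel function $(t,x)\mapsto K_t(x)$ from $D\times D$ to $[0,\infty)$. We set
\[
\hat f_K(t)=\frac1n\sum_{k=1}^nK_t(X_k),
\qquad
r_n^+(\beta,L)=\inf_K R_n(\hat f_K,\beta,L).
\]
\end{definition}

The kernel may depend on $n,\beta,L,p$ and $D$. It need not be normalized, symmetric or localized.

\begin{definition}
For $\beta>1$, put $\gamma=\min(\beta,2)$, $\Phi_t(x)=(1,x-t,|x-t|^\gamma)\in\R^{d+2}$ and $\ee=(1,0,\dots,0)$. For $t\in D$, let $\lambda_t$ be the minimizer over $\R^{d+2}$ of the strongly convex function
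\begin{equation}\label{eq:prog}
\lambda\mapsto|\lambda-\ee|^2+n\int\big(\lambda\cdot\Phi_t(x)\big)_+^2\,dx,
\end{equation}
and put $K_t^*(x)=n\big(\lambda_t\cdot\Phi_t(x)\big)_+$. Let $\rho_n(t)$ be the largest $r\in[0,1]$ for which some $a\in\R^d$ with $|a|\le1$ satisfies
\begin{equation}\label{eq:rho}
\int\big(r+a\cdot(x-t)-|x-t|^\gamma\big)_+^2\,dx\le\frac1n .
\end{equation}
\end{definition}

\begin{remark}
The kernel $K^*$ depends neither on $p$ nor on $L$. For $\beta\geq2$, $K_t^*$ is a multiple of an Epanechnikov kernel restricted to $D$, whose centre need not be $t$ and may lie outside $D$. The map $t\mapsto\lambda_t$ is continuous and $\rho_n$ is upper semicontinuous.
\end{remark}

Our first result reduces the statistical problem to the study of $\rho_n$.

\begin{theorem}\label{th:gen}
Let $D$ be any domain, $\beta>1$ and $p\ge1$. Then
\[
\frac{c}{\kappa_n}\|\rho_n\|_p\le r_n^+(\beta,L)\le R_n(\hat f_{K^*},\beta,L)\le C\|\rho_n\|_p,
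\]
where $\kappa_n=1$ if $\beta\ge2$ or if $D$ is convex, and $\kappa_n=\log n$ otherwise.
\end{theorem}

The next theorem is the central one. For $\beta>1$ and $0\le k\le d$ we use the notation
\[
p_c=\frac{2\gamma+d}{\gamma-1},
\qquad
\delta_{n,k}=n^{-\frac{1}{2+k+(d-k)/\gamma}} .
\]
Thus $\delta_{n,0}=\varphi_n(\gamma)$ and $\delta_{n,d}=n^{-1/(d+2)}$.

\begin{theorem}\label{th:conv}
Let $D$ be a convex body, $\beta>0$ and $p\ge1$.
\begin{enumerate}[i)]
\item If $\beta\le2$ and $p(\beta-1)\le2\beta+d$, then $r_n^+(\beta,L)\asymp r_n(\beta,L)$. In all other cases
\[
\lim_{n\to\infty}\frac{r_n^+(\beta,L)}{r_n(\beta,L)}=\infty.
\]
\item If $\beta>1$ and $p\le p_c$, then $r_n^+(\beta,L)\asymp\varphi_n(\gamma)$.
\item If $\beta>1$ and $p>p_c$, then
\[
c\,\delta_{n,1}^{1+1/p}\le r_n^+(\beta,L)\le C\,\delta_{n,d}^{1+d/p}.
\]
The left side is the exact order if $\partial D$ is of class $C^2$. The right side is the exact order if $D$ is a polytope.
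\end{enumerate}
\end{theorem}

On $[0,1]$, for instance, $r_n^+(2,L)\asymp n^{-2/5}+n^{-(p+1)/(3p)}$. The following result shows that, for $\beta\ge2$, no domain is more favourable than a ball. It assumes nothing about the boundary.

\begin{theorem}\label{th:all}
Let $D$ be any domain, $\beta\ge2$ and $p>d+4$. Then
\[
r_n^+(\beta,L)\ge c\,n^{-\frac{2}{d+5}\left(1+\frac1p\right)} .
\]
In particular $r_n^+(\beta,L)/\varphi_n(2)\to\infty$.
\end{theorem}

Some domains are less favourable than every convex body. Put
\[
p_\ell=p_c\left(1-\frac{d-1}{\gamma d}\right),
\qquad
\chi_n=\delta_{n,d}^{\,1+\frac1p\left(d-\frac{d-1}{\gamma}\right)}.
\]
A comparison of exponents shows that $\chi_n\le\varphi_n(\gamma)$ if and only if $p\le p_\ell$.

\begin{theorem}\label{th:lip}
Let $d\ge2$, $\beta>1$ and $p\ge1$.
\begin{enumerate}[i)]
\item On every Lipschitz domain, $r_n^+(\beta,L)\le C(\varphi_n(\gamma)+\chi_n)$.
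\item There is a Lipschitz domain, independent of $p$, on which $r_n^+(\beta,L)\ge c\,\chi_n/(\log n)^3$.
\end{enumerate}
Hence, for $1<\beta\le2$, nonnegative kernels can be minimax on all Lipschitz domains if and only if $p\le p_\ell$.
\end{theorem}

Finally, consider the regression model $Y_k=g(X_k)+\varepsilon_k$ with $\|g\|_{(\beta)}\le L$. The $\varepsilon_k$ are i.i.d.\ standard Gaussian variables independent of the design. The design density $\mu$ is bounded away from $0$ and $\infty$ on $D$, and constants may depend on these bounds. A \emph{local averaging estimator} (Stone, 1977) has the form $\sum_kW_k(t)Y_k$, where the $W_k(t)\ge0$ are measurable functions of $t,X_1,\dots,X_n$. Nadaraya--Watson, nearest neighbour and partitioning estimators are examples.

\begin{theorem}\label{th:reg}
For $\beta>1$, the bounds on $r_n^+(\beta,L)$ in Theorems~\ref{th:gen}, \ref{th:conv}~ii)--iii), \ref{th:all} and~\ref{th:lip} also hold for the smallest maximal $L^p$ risk of a local averaging estimator. The upper bounds are achieved by the probability weights which minimize
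\[
J_t(w)=\Big|\ee-\sum_{k=1}^nw_k\Phi_t(X_k)\Big|^2+\sum_{k=1}^nw_k^2 .
\]
\end{theorem}

The value of $p_c$ has a simple heuristic explanation. A nonnegative kernel with bias $\delta$ has width at most $\delta^{1/\gamma}$, and its barycentre is within $\delta$ of $t$. Near a face of codimension $k$, the second condition reduces the width to $\delta$ in $k$ directions. Balancing bias and standard deviation gives the error $\delta_{n,k}$, on a region of volume $\delta_{n,k}^k$. Now
\begin{equation}\label{eq:id}
\delta_{n,k}^{\,p_c+k}=n^{-\frac{\gamma}{\gamma-1}}=\varphi_n(\gamma)^{p_c}\qquad\text{for every }k,
\end{equation}
so faces of all dimensions become visible at the same value of $p$.

A single vertex thus contributes as much as the whole interior when $p=p_c$, and a convex body may have a dense set of vertices on its boundary. The main step in Theorem~\ref{th:conv} is to bound the sum of all these contributions by the total curvature. No such bound exists without convexity, which explains Theorem~\ref{th:lip}. Theorem~\ref{th:all} rests on an uncertainty inequality instead. We do not claim its analogue for $\beta<2$.

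\section{Proofs}

We denote by $\Ba(x,r)$ the closed ball with centre $x$ and radius $r$. We shall use four elementary facts.

First, $\|f\|_{(\beta)}\le C$ on $\Sigma(\beta,L)$. Indeed, $f$ is within $C$ of a Taylor polynomial in the norm $\|\cdot\|_{(\beta)}$. This polynomial is then bounded in $L^1(D)$, hence in every norm. In particular, for $\beta>1$,
\begin{equation}\label{eq:taylor}
|f(x)-f(t)-\nabla f(t)\cdot(x-t)|\le C|x-t|^\gamma .
\end{equation}

Second, by the moment inequality of Bretagnolle and Huber (1979), i.i.d.\ variables $\xi_k$ with $|\xi_1|\le r$ and $n\e\xi_1^2\le r^2$ satisfy
\begin{equation}\label{eq:BH}
\e\Big|\sum_{k=1}^n(\xi_k-\e\xi_k)\Big|^p\le Cr^p .
\end{equation}

Third, if $A\ge1$, $0\le r\le A$ and $|a|\le A$, then division by $A$ shows that
\begin{equation}\label{eq:test}
\int\big(r+a\cdot(x-t)-|x-t|^\gamma\big)_+^2dx\le\frac{A^2}n\quad\Longrightarrow\quad\rho_n(t)\ge \frac rA .
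\end{equation}

Fourth, taking $a=0$ and $r=\varphi_n(\gamma)$ in \eqref{eq:test} gives
\begin{equation}\label{eq:inf}
\inf_D\rho_n\ge c\varphi_n(\gamma),\qquad\text{and so}\qquad n^{-1/2}=o\big(\inf_D\rho_n\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:gen}}

We use five lemmas, which are proved in Subsections~\ref{s:l1} to~\ref{s:l45}. The first one gives the upper bound.

\begin{lemma}\label{l:K}
For all $t\in D$,
\[
\Big|\ee-\int K_t^*\Phi_t\Big|\le\rho_n(t),\qquad\int (K_t^*)^2\le n\rho_n(t)^2,\qquad\sup_DK_t^*\le2n\rho_n(t).
\]
\end{lemma}

Since $K^*\ge0$, the first inequality and \eqref{eq:taylor} bound the bias at $t$ by $C\rho_n(t)$. The other two allow us to apply \eqref{eq:BH} to $\xi_k=K_t^*(X_k)/n$ with $r=C\rho_n(t)$. Hence $\e_f|\hat f_{K^*}(t)-f(t)|^p\le C\rho_n(t)^p$, and the upper bound follows by integration.

For the lower bound, let $K$ be a nonnegative kernel with $R=R_n(\hat f_K,\beta,L)<\infty$. Let $\e_0$ denote expectation under the uniform density $f_0$. Since $R<\infty$, $K_t$ is integrable for almost every $t$, and we only consider such $t$. Put
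\[
B_g(t)=\int K_tg-g(t),\qquad S(t)=\e_0\big|\hat f_K(t)-\e_0\hat f_K(t)\big| .
\]
Jensen's inequality gives $\|S\|_p\le2R$, and $\|B_f\|_p\le R$ for $f\in\Sigma(\beta,L)$. If $\|g\|_{(\beta)}\le1$, then $f_0$ and $f_0+c(g-\int gf_0)$ both belong to $\Sigma(\beta,L)$. By linearity,
\begin{equation}\label{eq:bias}
\|B_g\|_p\le CR\,\|g\|_{(\beta)}\qquad\text{for all }g .
\end{equation}
Define
\[
N(t)=\Big|\int K_t-1\Big|+\Big|\int K_t(x)(x-t)\,dx\Big|+\int K_t(x)|x-t|^2dx .
\]
The three quantities involved are combinations, with bounded coefficients, of the $B_g(t)$ for $g=1,x_1,\dots,x_d,|x|^2$. Therefore $\|N\|_p\le CR$. The next two lemmas limit the concentration and the spread of $K_t$.

\begin{lemma}\label{l:S}
If $0\le w\le A$ and $\int w^2\le A^2/n$, then $\int K_tw\le CA\big(S(t)+n^{-1/2}\int K_t\big)$.
\end{lemma}

\begin{lemma}\label{l:T}
If $1<\beta<2$, then the function
\[
T(t)=\sup_{0<h\le1}h^{\beta-2}\int K_t(x)\min(h^2,|x-t|^2)\,dx
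\]
satisfies $\|T\|_p\le CR$.
\end{lemma}

Fix $t$, and suppose that we have a function
\begin{equation}\label{eq:g}
g(x)=r+a\cdot(x-t)-u(x),\qquad \rho_n(t)\le r\le2,\quad |a|\le2,\quad u\ge0,\quad\int g_+^2\le \frac Cn .
\end{equation}
Then $g_+\le4$ on $D$. Nonnegativity of $K_t$ and Lemma~\ref{l:S} give
\[
r-2N(t)-\int K_tu\le\int K_tg\le\int K_tg_+\le C\big(S(t)+n^{-1/2}(1+N(t))\big).
\]
By \eqref{eq:inf} the term $Cn^{-1/2}$ can be absorbed, and we obtain
\begin{equation}\label{eq:key}
\rho_n(t)\le C\Big(N(t)+S(t)+\int K_tu\Big).
\end{equation}

\paragraph{a. Arbitrary domains.}
By the definition of $\rho_n$, \eqref{eq:g} holds with $u(x)=|x-t|^\gamma$. If $\beta\ge2$, then $\int K_tu\le N(t)$, and so $\|\rho_n\|_p\le CR$. If $\beta<2$, we split the region $|x-t|>1/n$ into dyadic shells and find
\[
\int K_tu\le n^{-1}(1+N(t))+CT(t)\log n .
\]
Using \eqref{eq:inf} again, we get $\|\rho_n\|_p\le CR\log n$.

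\paragraph{b. Convex domains.}
To remove the logarithm we need two geometric lemmas, which will also serve later. For $0<h\le1$ put
\[
v=v(h)=\frac1{nh^{2\gamma}},\qquad s=s(h)=h^{2-\gamma}\in[h,1].
\]
For fixed $t\in D$ and $y\in\R^d$ put
\[
Q_y(x)=|x-y|^2-|t-y|^2=|x-t|^2-2(y-t)\cdot(x-t).
\]

\begin{lemma}\label{l:ball}
Let $D$ be any domain. If $\rho_n(t)\ge h^\gamma$, there exists $y_0$ such that $|y_0-t|\le s$ and $|D\cap\{Q_{y_0}\le h^2/8\}|\le16v$.
\end{lemma}

When $D$ is convex, let $\bar y$ be the point of $D$ nearest to $y$. Then
\[
\Delta_y(x):=|x-y|^2-|\bar y-y|^2=|x-\bar y|^2+\ell_y(x),\qquad\ell_y(x)=2(y-\bar y)\cdot(\bar y-x),
\]
and $\ell_y\ge0$ on $D$. For $h>0$ define the cap
\[
\Gamma(y,h)=\{x\in D:\Delta_y(x)\le h^2\}\subset\Ba(\bar y,h).
\]
Since $\Delta_y$ is convex and vanishes at $\bar y$, a homothety with centre $\bar y$ and ratio $\tau^{-2}$ shows that
\begin{equation}\label{eq:doub}
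|\Gamma(y,\tau h)|\le\tau^{2d}|\Gamma(y,h)|\qquad(\tau\ge1,\ h>0).
\end{equation}

\begin{lemma}\label{l:cap}
Let $D$ be convex, $0<h\le1$ and $A_0=16^{d+1}$.
\begin{enumerate}[i)]
\item If $\rho_n(t)\ge h^\gamma$, there exists $y$ such that $|y-t|\le s$, $t\in\Gamma(y,h)$ and $|\Gamma(y,h)|\le A_0v$.
\item If $\dist(y,D)\le s$, then $\Gamma(y,h)$ contains a ball of radius $ch^\gamma$.
\item If $\dist(y,D)\le s$, there is a set $P\subset\Ba(0,Cs)$ with $|P|\ge ch^{2d}/|\Gamma(y,h)|$ such that
\[
\Gamma(y',h/2)\subset\Gamma(y,h)\subset\Gamma(y',2h)\qquad\text{for all }y'\in y+P.
\]
\end{enumerate}
\end{lemma}

Let $D$ be convex and $1<\beta<2$. Take $h=\rho_n(t)^{1/\beta}$, take $y$ from Lemma~\ref{l:cap}~i), and put
\[
g(x)=h^{\beta-2}\big(2h^2-\ell_y(x)\big)-u(x),\qquad u(x)=2h^{\beta-2}\min(h^2,|x-t|^2).
\]
The affine part has slope at most $2$, and its value at $t$ lies in $[h^\beta,2h^\beta]$. Moreover $g\le2h^\beta$ on $D$. If $x\in D$ and $g(x)>0$, then $|x-t|<h$ and $\ell_y(x)<2h^2$. It follows that $|x-\bar y|\le2h$ and $x\in\Gamma(y,3h)$. By \eqref{eq:doub}, $\int g_+^2\le Ch^{2\beta}v=C/n$.

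Thus \eqref{eq:g} holds, with $\int K_tu\le2T(t)$. Inequality \eqref{eq:key} gives $\|\rho_n\|_p\le CR$, which completes the proof.

\subsection{Proof of Theorem~\ref{th:conv}}

For $\beta\le1$, take for $K_t$ the uniform density on $D\cap\Ba(t,h)$ with $h=n^{-1/(2\beta+d)}$. The bias is at most $Lh^\beta$ and $K_t\le Ch^{-d}$, so \eqref{eq:BH} gives the rate $\varphi_n(\beta)$.

From now on $\beta>1$, and we put $q=\gamma/(\gamma-1)\ge2$. The main task is to prove
\begin{equation}\label{eq:end}
\int\rho_n^{p_c}\le Cn^{-q}.
\end{equation}

\paragraph{a. Counting small caps.}
Say that $h\in\{1,\frac12,\frac14,\dots\}$ is \emph{admissible} for $t$ if there exists $y$ with
\[
\dist(y,D)\le s(h),\qquad t\in\Gamma(y,h),\qquad|\Gamma(y,h)|\le A_0v(h).
\]
By Lemma~\ref{l:cap}~i), $h$ is admissible whenever $h^\gamma\le\rho_n(t)$. By Lemma~\ref{l:cap}~ii), $h=1$ is admissible for no $t$ when $n$ is large. Let $F_h$ be the set of points whose largest admissible value is $h$. These sets are Lebesgue measurable, they partition $D$, and $\rho_n\le(2h)^\gamma$ on $F_h$.

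Let $t\in F_h$, with $y$ as above. Since $2h$ is not admissible and $s(2h)\geq s(h)$, we have $|\Gamma(y,2h)|>A_0v(2h)$. By \eqref{eq:doub}, $cv\le|\Gamma(y,h)|\le A_0v$. Choose constants $c_0,C_0$ and define
\[
\Y_h=\big\{y':\ \dist(y',D)\le C_0s,\ \ c_0v\le|\Gamma(y',2h)|\le C_0v\big\}.
\]
Lemma~\ref{l:cap}~iii) and \eqref{eq:doub} show that $y+P\subset\Y_h$ if $c_0$ is small and $C_0$ is large. Consequently
\begin{equation}\label{eq:many}
\big|\{y'\in\Y_h:t\in\Gamma(y',2h)\}\big|\ge ch^{2d}/v\qquad(t\in F_h).
\end{equation}
For a Borel set $I$, let $I^*$ be its closed $2h$-neighbourhood and let $\Y_h(I)=\{y\in\Y_h:\bar y\in I^*\}$. If $t\in I$, the set in \eqref{eq:many} is contained in $\Y_h(I)$. Integrating \eqref{eq:many} over $F_h\cap I$ and using Fubini's theorem, we get
\begin{equation}\label{eq:count}
|F_h\cap I|\le C\frac{v}{h^{2d}}\int_{\Y_h(I)}|\Gamma(y,2h)|\,dy\le C\Big(\frac{v}{h^d}\Big)^2|\Y_h(I)| .
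\end{equation}

\paragraph{b. Proof of \eqref{eq:end} for $\gamma=2$.}
Here $s=1$, $q=2$ and $p_c=d+4$. The sets $\Y_h$ lie in a fixed bounded set. The quantity $nh^4|\Gamma(y,2h)|$ is multiplied by at least $16$ when $h$ is doubled, so each $y$ belongs to a bounded number of them. Taking $I=D$ in \eqref{eq:count} gives
\[
\int\rho_n^{d+4}\le C\sum_hh^{2d+8}|F_h|\le Cn^{-2}\sum_h|\Y_h|\le Cn^{-2}.
\]

\paragraph{c. Proof of \eqref{eq:end} for $\gamma<2$.}
We use the local Steiner formula (Schneider, 2014, Section~4.2). It states that there are finite nonnegative Borel measures $\nu_0,\dots,\nu_d$ on $D$ such that, for every Borel set $U$ and every $\sigma>0$,
\[
\big|\{y:\dist(y,D)\le\sigma,\ \bar y\in U\}\big|=\sum_{k=0}^d\sigma^k\nu_k(U).
\]
Here $\nu_0$ is Lebesgue measure on $D$, and the others are multiples of the curvature measures.

Partition $\R^d$ into cubes $I$ of side $h$. The choice $\sigma=h$ gives $\nu_k(I^*)\le Ch^{d-k}$. The choice $\sigma=C_0s$ gives an index $k=k(I)$ such that
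\begin{equation}\label{eq:steiner}
|\Y_h(I)|\le Cs^k\nu_k(I^*)\le Cs^kh^{d-k}.
\end{equation}
If $I$ meets $F_h$, then \eqref{eq:many} and \eqref{eq:steiner} show that this index satisfies
\[
z_k(h):=\frac{h^d}{v}\Big(\frac hs\Big)^k=nh^{2\gamma+d+k(\gamma-1)}\le C_1
\]
for some constant $C_1$. The sets $I^*$ have bounded overlap, so $\sum_I\nu_k(I^*)\le C$. Summing \eqref{eq:count} over the cubes, with the first bound in \eqref{eq:steiner}, we obtain
\[
|F_h|\le C\Big(\frac v{h^d}\Big)^2\sum_{k:\,z_k(h)\le C_1}s^k .
\]
Now $n^qh^{\gamma p_c}=(h^d/v)^q$ and $s=(h/s)^{q-2}$. Hence
\[
n^q\int\rho_n^{p_c}\le C\sum_hn^qh^{\gamma p_c}|F_h|\le C\sum_{k=0}^d\ \sum_{h:\,z_k(h)\le C_1}z_k(h)^{q-2}\le C,
\]
because $q>2$ and each inner sum is geometric. This proves \eqref{eq:end}.

\paragraph{d. Upper bounds.}
Part ii) follows from Theorem~\ref{th:gen}, \eqref{eq:inf}, \eqref{eq:end} and H\"older's inequality. Let $p>p_c$. By \eqref{eq:end} and \eqref{eq:id},
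\begin{equation}\label{eq:sup}
\sup_D\rho_n\le C\delta_{n,k}\quad\Longrightarrow\quad\int\rho_n^p\le Cn^{-q}\delta_{n,k}^{p-p_c}=C\delta_{n,k}^{p+k}.
\end{equation}
Fix $t$ and let $h=\rho_n(t)^{1/\gamma}$. Parts i) and ii) of Lemma~\ref{l:cap} give $h^{\gamma d}\le Cv$, that is, $\rho_n(t)\le C\delta_{n,d}$. So \eqref{eq:sup} always applies with $k=d$.

If $\partial D$ is of class $C^2$, then $t$ lies in a ball $\Ba(o,r_0)\subset D$ whose radius does not depend on $t$. Let $t'=t+h^\gamma(o-t)/32$, so that $|t'-o|\le(1-h^\gamma/32)r_0$. Since $h^2\le h^\gamma\le h$, the set $\Ba(o,r_0)\cap\Ba(t,h/4)$ contains a cylinder centred at $t'$, with axis through $o$, height $ch^\gamma$ and radius $ch$.

Take $y_0$ from Lemma~\ref{l:ball}. By symmetry, at least half of this cylinder satisfies $(y_0-t)\cdot(x-t')\ge0$. On that part,
\[
Q_{y_0}(x)\le h^2/16+2s|t'-t|\le h^2/8 .
\]
Therefore $h^{\gamma+d-1}\le Cv$, that is, $\rho_n(t)\le C\delta_{n,1}$. So \eqref{eq:sup} applies with $k=1$.

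\paragraph{e. Lower bounds.}
Let $\delta=\delta_{n,1}$ and let $t\in D$ satisfy $\dist(t,\partial D)\le\delta$. Such points form a set of measure at least $c\delta$. By convexity there is a unit vector $a$ with $a\cdot(x-t)\le\delta$ on $D$. On $D$, the function $\delta+a\cdot(x-t)-|x-t|^\gamma$ is at most $2\delta$, and it can be positive only if $|a\cdot(x-t)|\le\delta$ and $|x-t|^\gamma\le2\delta$. The integral in \eqref{eq:test} is thus at most $C\delta^{3+(d-1)/\gamma}=C/n$. Hence $\rho_n(t)\ge c\delta$, and $\int\rho_n^p\ge c\delta_{n,1}^{p+1}$.

If $D$ is a polytope, take a vertex $x_0$ and a unit vector $a$ with $a\cdot(x-x_0)\le-c|x-x_0|$ on $D$. Let $\delta=\delta_{n,d}$ and $t\in D\cap\Ba(x_0,\delta)$. The same function is now at most $2\delta-c|x-x_0|$, so the integral is at most $C\delta^{d+2}=C/n$. Hence $\int\rho_n^p\ge c\delta_{n,d}^{p+d}$.

With Theorem~\ref{th:gen} this proves iii). By \eqref{eq:id},
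\[
\frac{\delta_{n,1}^{p+1}}{\varphi_n(\gamma)^p}=\Big(\frac{\delta_{n,1}}{\delta_{n,0}}\Big)^{p-p_c}\to\infty\qquad(p>p_c).
\]
Also $\varphi_n(2)/\varphi_n(\beta)\to\infty$ for $\beta>2$. Part i) follows.

\subsection{Proof of Theorem~\ref{th:all}}

Convexity is replaced by the following inequality, proved in Subsection~\ref{s:l6}.

\begin{lemma}\label{l:F}
Let $F,\Y\subset\R^d$ be bounded Borel sets, and let $H(t,y)=\alpha_1(t)+\alpha_2(y)-2t\cdot y$ with $\alpha_1,\alpha_2$ real, bounded and Borel. If $H\ge0$ on $F\times\Y$, then for all $r>0$,
\[
\int_F\int_\Y e^{-H(t,y)/r}\,dy\,dt\le(\pi r)^{d/2}|F|^{1/2}|\Y|^{1/2}.
\]
\end{lemma}

We may assume $D\subset\Ba(0,1)$. Let $\Y$ be the ball of radius $1$ centred at $(3,0,\dots,0)$. For $y\in\Y$ put
\[
g_y(x)=2x\cdot y-|x|^2-\psi(y),
\]
where $\psi(y)$ is the unique number such that $\int(g_y)_+^2=1/n$. The function $\psi$ is Lipschitz. Let $\omega(x)=\max_{y\in\Y}g_y(x)$.

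For $t\in D$ we have $g_y(x)=g_y(t)+2(y-t)\cdot(x-t)-|x-t|^2$, with $|2(y-t)|\le10$. Since $\min_Dg_y\le(n|D|)^{-1/2}\le 1$, we have $g_y\le11$ on $D$. So \eqref{eq:test} gives $\rho_n\ge\omega/11$ on $D$.

Next, $\partial g_y/\partial x_1\ge2$ on $\Ba(0,1)$. In this ball, $\omega$ therefore increases at rate at least $2$ along each line parallel to the first axis. It follows that
\begin{equation}\label{eq:layer}
|\{t\in D:0<\omega(t)\le r\}|\le Cr .
\end{equation}

Let $F\subset D$ be a Borel set on which $\omega\le r$. Then $H(t,y)=r-g_y(t)$ is nonnegative on $F\times\Y$, and $(g_y(t))_+^2\le r^2e^{1-H(t,y)/r}$ there. By Lemma~\ref{l:F},
\begin{equation}\label{eq:F}
\int_F\int_\Y(g_y(t))_+^2\,dy\,dt\le Cr^{(d+4)/2}|F|^{1/2}.
\end{equation}

Put $r_j=2^j\varepsilon n^{-2/(d+5)}$ for $j\geq 0$. We apply \eqref{eq:F} to $D\cap\{0<\omega\le r_0\}$, whose measure is bounded by \eqref{eq:layer}. We also apply it to each set $D\cap\{r_{j-1}<\omega\le r_j\}$, whose measure is at most $Cr_j^{-p}\|\rho_n\|_p^p$. Adding these bounds and using $p>d+4$, we find
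\[
\frac{|\Y|}{n}=\int_D\int_\Y(g_y(t))_+^2\,dy\,dt\le Cr_0^{(d+5)/2}+C\|\rho_n\|_p^{p/2}\,r_0^{(d+4-p)/2}.
\]
For a small fixed $\varepsilon$, the first term on the right is at most $|\Y|/(2n)$. Hence
\[
\|\rho_n\|_p^p\ge cn^{-2}r_0^{p-d-4}\ge cn^{-2(p+1)/(d+5)},
\]
and Theorem~\ref{th:gen} gives the result.

\subsection{Proof of Theorem~\ref{th:lip}}

\textit{Proof of i).}
By H\"older's inequality it is enough to bound $\|\rho_n\|_p$ for $p\ge p_\ell$. Note that
\begin{equation}\label{eq:pl}
p_\ell=\Big(2+\frac d\gamma\Big)\Big(1+\frac1{d(\gamma-1)}\Big)>2+\frac{d-1}\gamma .
\end{equation}
We use two standard properties of Lipschitz domains: for $t\in D$ and $0<r\le4$,
\[
|D\cap\Ba(t,r)|\ge cr^d,\qquad|\{y:\dist(y,\partial D)\le r\}|\le Cr .
\]

Let $G_h=\{t\in D:\rho_n(t)\ge h^\gamma\}$, where $h^\gamma\ge M\varphi_n(\gamma)$ and $M$ is a large constant. Then $v\le M^{-2-d/\gamma}h^d$. For $t\in G_h$, take $y_0$ from Lemma~\ref{l:ball} and put $w=|y_0-t|+h\le2s$. The ball $U=\{Q_{y_0}\le h^2/8\}$ contains $t$, its radius lies between $h/\sqrt8$ and $w$, and $|D\cap U|\le16v$. For $M$ large, $U$ is thus not contained in $D$, and it meets $\partial D$.

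The ball $U$ also contains $\Ba(t,h^2/(32w))$. This gives $(h^2/w)^d\le Cv$, and so
\[
ch^2v^{-1/d}\le w\le2h^{2-\gamma}.
\]
The ratio of the upper to the lower endpoint is $C(\delta_{n,d}/h^\gamma)^{(d+2)/d}$. Therefore $G_h$ is empty unless $h^\gamma\le C\delta_{n,d}$, and $w$ lies in one of at most $C\log(2+\delta_{n,d}/h^\gamma)$ dyadic intervals $(W/2,W]$.

Consider the points $y=t+\theta(y_0-t)+z$ with $\frac14\le\theta\le\frac12$ and $|z|\le h/8$. They form a set of measure at least $ch^{d-1}w$. For each of them,
\[
Q_y(x)=\theta Q_{y_0}(x)+(1-\theta)|x-t|^2-2z\cdot(x-t)\ge\theta Q_{y_0}(x)-2|z|^2 .
\]
Hence $\Ba(y,|y-t|)=\{Q_y\le0\}\subset U$. If $w\in(W/2,W]$, it follows that
\[
\Lambda_W(t):=\big|\{y:\ \dist(y,\partial D)\le2W,\ \ |D\cap\Ba(y,|y-t|)|\le16v\}\big|\ge ch^{d-1}W .
\]
For fixed $y$, the points $t\in D$ with $|D\cap\Ba(y,|y-t|)|\le16v$ form a set of measure at most $16v$. By Fubini's theorem, $\int\Lambda_W\le CvW$. Markov's inequality and summation over $W$ give
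\[
|G_h|\le Cvh^{1-d}\log(2+\delta_{n,d}/h^\gamma).
\]
Finally, we sum over dyadic $h$ and use \eqref{eq:pl}:
\[
\int\rho_n^p\le C\varphi_n(\gamma)^p+\frac Cn\sum_{h^\gamma\le C\delta_{n,d}}h^{\gamma(p-2)-(d-1)}\log\Big(2+\frac{\delta_{n,d}}{h^\gamma}\Big)\le C\varphi_n(\gamma)^p+C\chi_n^p .
\]

\medskip\noindent
\textit{Proof of ii).}
Write $x=(x',x_d)$ and $r_j=2^{-j}$. Fix a small $\varepsilon>0$ and a large $j_0$. In the cube $[0,\varepsilon]^{d-1}$ choose disjoint slabs of width $cj^{-2}$, for $j\ge j_0$. In the $j$th slab choose at least $cj^{-2}r_j^{-(d-1)/\gamma}$ disjoint balls of radius $2r_j^{1/\gamma}$. On such a ball, with centre $o$, put $V(x')=(r_j-|x'-o|)_+$. Put $V=0$ elsewhere. Then $V$ is $1$-Lipschitz, and
\[
D=\{x:\ x'\in[0,\varepsilon]^{d-1},\ -\varepsilon\le x_d\le V(x')\}
\]
is a Lipschitz domain of diameter at most $1$. It consists of a box carrying small cones.

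Choose $j$ with $r_j\le\delta_{n,d}<2r_j$. Let $t$ belong to a cone of height $r_j$, with $t_d\ge r_j/2$. The function $x_d-|x-t|^\gamma$ has the form used in \eqref{eq:test}, with $r=t_d$ and $|a|=1$. It is nonpositive on the box. On any other cone, of height $r_i$ say, we have $x_d\le r_i$ and $|x-t|\ge r_i^{1/\gamma}$, so it is nonpositive there too. The integral in \eqref{eq:test} is therefore at most $Cr_j^{d+2}\le C/n$, and $\rho_n(t)\ge cr_j$. Hence
\[
\int\rho_n^p\ge cj^{-2}r_j^{p+d-(d-1)/\gamma}\ge c\chi_n^p/(\log n)^2 .
\]
Both parts now follow from Theorem~\ref{th:gen}.

\subsection{Proof of Theorem~\ref{th:reg}}

The preceding three subsections bound $\|\rho_n\|_p$, so it suffices to prove the analogue of Theorem~\ref{th:gen}.

\paragraph{a. Upper bound.}
Given the design, nonnegative weights $w$ produce a bias of at most $CJ_t(w)^{1/2}$, by \eqref{eq:taylor}. They produce a Gaussian error with variance at most $J_t(w)$. We must therefore show that $\e(\min J_t)^{p/2}\le C\rho_n(t)^p$, the minimum being over probability weights.

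Take $w_k=K_t^*(X_k)/(n\mu(X_k))$. By Lemma~\ref{l:K},
\[
\Big|\ee-\e\sum_kw_k\Phi_t(X_k)\Big|\le\rho_n(t),\qquad w_k\le C\rho_n(t),\qquad n\e w_1^2\le C\rho_n(t)^2 .
\]
Applying \eqref{eq:BH} to the coordinates of $w_k\Phi_t(X_k)$ and to $w_k^2$ gives $\e J_t(w)^{p/2}\le C\rho_n(t)^p$. If $J_t(w)\le1/4$, then $\sum_kw_k\ge1/2$, and normalizing $w$ multiplies $J_t$ by at most $4$. Otherwise, all probability weights satisfy $J_t\le3\le12J_t(w)$. In both cases $\min J_t\le12J_t(w)$.

\paragraph{b. Lower bound.}
Let $R$ be the maximal risk of the weights $W_k$. In the definitions of $B_g$, $N$ and $T$, replace $K_t(x)\,dx$ by the random measure with mass $W_k(t)$ at $X_k$. Put $S(t)=(\sum_kW_k(t)^2)^{1/2}$.

The risk at the zero function gives $\|\e S\|_p\le CR$. Jensen's inequality gives $\|\e|B_g|\|_p\le CR\|g\|_{(\beta)}$, and hence $\|\e N\|_p\le CR$. For $\beta<2$, inequality \eqref{eq:W} below holds for each design, with a test function independent of the design. So $\|\e T\|_p\le CR$ as well.

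Let $g$ satisfy \eqref{eq:g}. Then $\e\sum_kg_+(X_k)^2\le C$. By the Markov and Cauchy--Schwarz inequalities, $\sum_kW_k(t)g_+(X_k)\le CS(t)$ with probability at least $1/2$. This replaces Lemma~\ref{l:S}, and \eqref{eq:key} holds on this event. Taking expectations,
\[
\rho_n(t)\le C\,\e\Big(N(t)+S(t)+\sum_kW_k(t)u(X_k)\Big).
\]
The choices of $g$ made in the proof of Theorem~\ref{th:gen} then give $\|\rho_n\|_p\le C\kappa_nR$.

\subsection{Proof of Lemma~\ref{l:K}}\label{s:l1}

The gradient of \eqref{eq:prog} vanishes at $\lambda_t$, which means that $\lambda_t=\ee-\int K_t^*\Phi_t$. In particular $\lambda_t\ne0$. Taking the scalar product with $\lambda_t$ gives
\[
r^2:=\lambda_t\cdot\ee=|\lambda_t|^2+\frac1n\int(K_t^*)^2 .
\]
Thus $r^2\le|\lambda_t|\le r$, and $0<r\le1$. Since $|\Phi_t|\le2$ on $D$, the three inequalities of the lemma hold with $r$ in place of $\rho_n(t)$.

Write $\lambda_t/r=(r,a,b)$. Then $|a|\le1$ and $b\ge-1$, so
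\[
\big(r+a\cdot(x-t)-|x-t|^\gamma\big)_+\le\frac{K_t^*(x)}{nr}.
\]
Hence \eqref{eq:rho} holds, and $r\le\rho_n(t)$.

\subsection{Proofs of Lemmas~\ref{l:S} and~\ref{l:T}}

\textit{Proof of Lemma~\ref{l:S}.}
We adapt the proof of Fefferman's martingale inequality (see Garsia, 1973). Put $\eta_k=(K_t(X_k)-\e_0K_t(X_1))/n$, $w_k=w(X_k)$ and $V=(\sum_k\eta_k^2)^{1/2}$. Let $V_k=(V^2-\eta_k^2)^{1/2}$, which is independent of $X_k$. With the convention $0/0=0$, we have $V\le V_k+\eta_k^2/V$. Therefore
\[
\e_0\sum_kVw_k^2\le n\,\e_0(w_1^2)\,\e_0V+A^2\,\e_0V\le CA^2\,\e_0V .
\]
By the Cauchy--Schwarz inequality,
\[
\e_0\sum_k\eta_kw_k\le\Big(\e_0\sum_k\frac{\eta_k^2}V\Big)^{1/2}\Big(\e_0\sum_kVw_k^2\Big)^{1/2}\le CA\,\e_0V .
\]
The Marcinkiewicz--Zygmund inequality gives $\e_0V\le C\e_0|\sum_k\eta_k|=CS(t)$. The left side of the last display equals $|D|^{-1}\int K_tw-|D|^{-2}\int K_t\int w$. Since $\int w\le CAn^{-1/2}$, the lemma follows.

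\medskip\noindent
\textit{Proof of Lemma~\ref{l:T}.}
Let $\zeta$ be a standard Gaussian vector in $\R^d$ and let $\sigma_0,\sigma_1,\dots$ be symmetric random signs, all independent. Write $\e'$ for expectation over these variables. Consider the random Weierstrass function
\[
G(x)=\sum_{j\ge0}\sigma_j2^{-j\beta}\exp(i2^j\zeta\cdot x).
\]
Since $1<\beta<2$,
\[
|\nabla G(x)-\nabla G(y)|\le\sum_{j\ge0}2^{-j(\beta-1)}|\zeta|\min(2,2^j|\zeta||x-y|)\le C|\zeta|^\beta|x-y|^{\beta-1}.
\]
So $\e'\|G\|_{(\beta)}\le C$. Applying \eqref{eq:bias} to the real and imaginary parts of $G$, we get $\|\e'|B_G|\|_p\le CR$. On the other hand, for every $j\ge0$,
\begin{align*}
\e'|B_G(t)|&\ge\Big|\e'\big(\sigma_je^{-i2^j\zeta\cdot t}B_G(t)\big)\Big|=2^{-j\beta}\Big|\int K_t(x)e^{-4^j|x-t|^2/2}dx-1\Big|\\
&\ge2^{-j\beta}\int K_t(x)\big(1-e^{-4^j|x-t|^2/2}\big)dx-N(t).
\end{align*}
Since $1-e^{-z/2}\ge c\min(1,z)$ for $z\ge0$, taking the supremum over $j$ gives
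\begin{equation}\label{eq:W}
T(t)\le C\big(\e'|B_G(t)|+N(t)\big).
\end{equation}
The lemma follows.

\subsection{Proofs of Lemmas~\ref{l:ball} and~\ref{l:cap}}\label{s:l45}

\textit{Proof of Lemma~\ref{l:ball}.}
Inequality \eqref{eq:rho} holds with $r=h^\gamma$ and some $|a|\le1$. Put $y_0=t+sa/4$. For every $z\ge0$ we have $z^\gamma\le h^\gamma/2+2h^{\gamma-2}z^2$, as one sees by separating the cases $z^\gamma\le h^\gamma/2$ and $z^\gamma>h^\gamma/2$. Hence
\[
h^\gamma+a\cdot(x-t)-|x-t|^\gamma\ge h^\gamma/2-2h^{\gamma-2}Q_{y_0}(x).
\]
The right side is at least $h^\gamma/4$ when $Q_{y_0}(x)\le h^2/8$. The lemma follows from \eqref{eq:rho}.

\medskip\noindent
\textit{Proof of Lemma~\ref{l:cap} i).}
Take $y_0$ from Lemma~\ref{l:ball}, and put
\[
b=-\min_DQ_{y_0}\ge0,\qquad H^2=b+h^2,\qquad\theta=h^2/H^2,\qquad y=t+\theta(y_0-t).
\]
Then $|y-t|\le s$ and $Q_y\ge\theta Q_{y_0}$. Note that $\Delta_y=Q_y-\min_DQ_y\ge Q_y$ and $\Delta_{y_0}=Q_{y_0}+b$. We get $\Delta_y(t)\le\theta b\le h^2$, so $t\in\Gamma(y,h)$.

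On $\Gamma(y,h)$ we have $Q_{y_0}\le h^2/\theta=H^2$. Hence $\Gamma(y,h)\subset\Gamma(y_0,\sqrt2H)$. On $\Gamma(y_0,H/\sqrt8)$ we have $Q_{y_0}\le H^2/8-b\le h^2/8$, so this cap has measure at most $16v$. Inequality \eqref{eq:doub} with $\tau=4$ gives $|\Gamma(y,h)|\le16^{d+1}v$.

\medskip\noindent
\textit{Proof of ii).}
Let $\theta=h^2/(3s)=h^\gamma/3$. For $x\in D$,
\[
\Delta_y\big(\bar y+\theta(x-\bar y)\big)\le\theta^2+2\theta s\le h^2 .
\]
So $\Gamma(y,h)$ contains a homothetic copy of $D$ with ratio $h^\gamma/3$.

\medskip\noindent
\textit{Proof of iii).}
Write $\Gamma=\Gamma(y,h)$, and let
\[
P=\{z:\ |z\cdot(x-x')|\le h^2/4\ \text{ for all }x,x'\in\Gamma\}.
\]
By ii), $|z|\le Ch^{2-\gamma}=Cs$ on $P$. By John's theorem, the convex body $\Gamma$ is contained in a translate of a centred ellipsoid of volume at most $d^d|\Gamma|$. The set $P$ contains $h^2/8$ times the polar ellipsoid, so $|P|\ge ch^{2d}/|\Gamma|$.

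Let $z\in P$ and $y'=y+z$. If $x\in D\setminus\Gamma$, then $\bar y+h^2(x-\bar y)/\Delta_y(x)$ belongs to $\Gamma$ by convexity. Consequently
\[
|2z\cdot(x-\bar y)|\le\tfrac12\max\big(h^2,\Delta_y(x)\big)\qquad\text{for all }x\in D .
\]
Consider $\Psi(x)=|x-y'|^2-|\bar y-y'|^2=\Delta_y(x)-2z\cdot(x-\bar y)$. It vanishes at $\bar y$ and is at least $-h^2/2$ on $D$. Since $\Delta_{y'}=\Psi-\min_D\Psi$, we have $\Psi\le\Delta_{y'}\le\Psi+h^2/2$. Therefore $\Delta_{y'}\le2h^2$ on $\Gamma$, and $\Delta_{y'}>h^2/2$ on $D\setminus\Gamma$. Both inclusions follow.

\subsection{Proof of Lemma~\ref{l:F}}\label{s:l6}

We use the classical device of analytic interpolation. The function
\[
\Theta(z)=z^{d/2}\int_F\int_\Y e^{-zH(t,y)}\,dy\,dt
\]
is holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$. Since $H\ge0$, it satisfies $|\Theta(z)|\le|z|^{d/2}|F||\Y|$ in this half-plane.

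For $z=i\tau$ with $\tau\ne0$ real, the integrand is $e^{-i\tau\alpha_1(t)}e^{2i\tau t\cdot y}e^{-i\tau\alpha_2(y)}$. By Plancherel's theorem, the operator with kernel $e^{2i\tau t\cdot y}$ has norm $(\pi/|\tau|)^{d/2}$ on $L^2(\R^d)$. Hence
\[
|\Theta(i\tau)|\le\pi^{d/2}|F|^{1/2}|\Y|^{1/2}.
\]
Since $\Theta$ has polynomial growth, the Phragm\'en--Lindel\"of principle extends this bound to the whole half-plane. The choice $z=1/r$ proves the lemma.

\section*{References}
\begin{description}
\item Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
\item B\'ar\'any, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. {\it Mathematika}, {\bf 35}, 274--291.
\item Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. {\it J. Multivariate Anal.}, {\bf 195}, 105158.
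\item Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. {\it J. Statist. Plann. Inference}, {\bf 141}, 2287--2297. arXiv:1001.2477.
\item Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.
\item Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. {\it Bernoulli}, {\bf 31}.
\item Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 47}, 119--137.
\item Chen, S. X. (1999). Beta kernel estimators for density functions. {\it Comput. Statist. Data Anal.}, {\bf 31}, 131--145.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.}, {\bf 22}, 238--270.
\item Garsia, A. M. (1973). {\it Martingale Inequalities: Seminar Notes on Recent Progress.} Benjamin, Reading.
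\item Hall, P., Wolff, R. C. L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. {\it J. Amer. Statist. Assoc.}, {\bf 94}, 154--163.
\item Ibragimov, I. A. and Hasminskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory.} Springer, New York.
\item Jones, M. C. and Foster, P. J. (1996). A simple nonnegative boundary correction method for kernel density estimation. {\it Statistica Sinica}, {\bf 6}, 1005--1013.
\item Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. {\it Ann. Statist.}, {\bf 6}, 1122--1137.
\item Schneider, R. (2014). {\it Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press.
\item Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann. Statist.}, {\bf 5}, 595--620.
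\end{description}

\end{document}
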